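\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\veps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\hT}{\widehat{\theta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
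\newcommand{\di}{\mathrm{i}}
\newcommand{\OP}{O_{\dP}}
\newcommand{\oP}{o_{\dP}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

\title[Unordered residuals of autoregressive processes]
{On the unordered residuals of autoregressive processes with smooth noise: a total variation theorem for stable, unit and explosive roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the least-squares residuals of an autoregression of fixed order, once their time order is forgotten, cannot be distinguished from an independent sample. The noise is assumed to have a moment of order larger than 4 and a log-density with bounded second and third derivatives. When an intercept is fitted, the total variation distance between the order statistics of the residuals and those of the centered noise tends to zero for every value of the parameter: stable, unit and explosive roots may coexist, with any multiplicities. Without intercept, the same holds with no centering provided that 1 is not a root. For centered residuals, the convergence is uniform over the closed stability region. In these cases every symmetric goodness-of-fit test has asymptotically the same level and power on the residuals as on the (centered) noise. This includes the Bickel-Rosenblatt test with any kernel, weight, bandwidth and norm.
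\end{abstract}

\maketitle

\section{Introduction and Motivations}

A goodness-of-fit statistic is nearly always a symmetric function of the sample, and its critical values are computed for independent and identically distributed (i.i.d.) data. In time series analysis it is applied to residuals, which are dependent. This practice has been justified one family of statistics at a time.

For functionals of the empirical process, the stable case goes back to Boldin \cite{Bol} and Pierce \cite{Pie}, and the first-order explosive case to Koul and Levental \cite{KL}. Ling \cite{Ling} and Lee and Wei \cite{LW} treated unit roots and found that a root at 1 changes the limit. Engler and Nielsen \cite{EN} showed that fitting an intercept removes this effect in general autoregressions. Weak convergence of the empirical process says nothing about statistics which look at finer scales, such as that of Bickel and Rosenblatt \cite{BR}. For first-order models, the latter was studied by Lee and Na \cite{LN} and Bachmann and Dette \cite{BD}, and its $L^r$ versions by Horv\'ath and Zitikis \cite{HZ}. Lagnoux, Nguyen and Pro\"ia \cite{LNP}, whose paper is our starting point, obtained its limit for stable and purely explosive processes of any order and for a single root at $-1$. They left open the general unstable and mixed models, the weight $a=1$ and the other norms. Their simulations suggest something stronger than a common limit. The Gaussian approximation needs tuning, and yet stable, unstable and explosive models give almost the same rejection frequencies as i.i.d.\ data.

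We prove a theorem which explains this and applies to all symmetric statistics at once. For a smooth noise, and up to a centering which cannot be avoided when 1 is a root, the order statistics of the residuals are close \emph{in total variation} to those of the noise. We use the ordinary least-squares residuals, with no randomization, rounding or sample splitting. We know of no published result of this kind for unstable or explosive processes. The closest comparisons in a strong metric concern randomly permuted independent variables. Lockhart \cite{Loc} shows that symmetric tests are powerless against various contiguous alternatives, and Han and Niles-Weed \cite{HN} bound the distance from a permutation mixture to a product law.

The difficulty is that residuals satisfy the normal equations exactly. In a regression with a deterministic non-constant regressor, the theorem is false: the sorted residuals lie in a finite union of subspaces which the sorted noise, centered or not, avoids almost surely. In an autoregression the regressors move with the data, and we shall see that this gives the constraint a thickness of at least $\de^{-Cn}$. The $n!$ rearrangements of such a thin set turn out to fill the space evenly.

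The results are stated in Section \ref{SecMain} and applied to testing in Section \ref{SecTest}. Appendix \ref{AppA} collects properties of the regressors, of the estimator and of random permutations. The main proofs are in Appendix \ref{AppB}.

Let $p\geq 1$ be fixed and consider the process
\begin{equation}\label{AR}
X_t=\theta_1X_{t-1}+\dots+\theta_pX_{t-p}+\veps_t=\theta^T\Phi_{t-1}+\veps_t,\qquad 1\leq t\leq n,
\end{equation}
where $\Phi_t=(X_t,\dots,X_{t-p+1})^T$ and the $\veps_t$ are i.i.d.\ with density $f$. For $\vartheta\in\dR^p$ let $\Theta_\vartheta(z)=1-\vartheta_1z-\dots-\vartheta_pz^p$, and write
\[
\Theta(z)=\Theta_\theta(z)=\prod_{i=1}^p(1-\lambda_iz).
\]
We call $\lambda_i$ a stable, unit or explosive root when $|\lambda_i|$ is smaller than, equal to or larger than 1. The closed stability region $\cS$ is the set of parameters with no explosive root.

Let $X$ and $\veps$ be the vectors of $\dR^n$ with coordinates $X_t$ and $\veps_t$, and let $\Phi$ be the $n\times p$ matrix with rows $\Phi_{t-1}^T$. Let $\Pi_0=I-\one\one^T/n$ be the centering matrix. We put $\Pi=\Pi_0$ if an intercept is fitted and $\Pi=I$ otherwise. The least-squares estimator and its residuals are
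\begin{equation}\label{OLS}
\hT=G^{-1}\Phi^T\Pi X,\qquad G=\Phi^T\Pi\Phi,\qquad \heps=\Pi(X-\Phi\hT).
\end{equation}

\medskip
\textbf{Notation.} For random vectors $x,y$ of $\dR^n$, we set
\[
\Delta(x,y)=\sup_\psi\big|\dE[\psi(x)]-\dE[\psi(y)]\big|,
\]
where $\psi$ runs over the symmetric Borel functions from $\dR^n$ to $[0,1]$. This is the total variation distance between the laws of the order statistics, and also between the laws of $x$ and $y$ after an independent uniform permutation. The Euclidean (or operator), Frobenius and maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$.

\section{The unordered residuals}\label{SecMain}

\subsection{Assumptions}
Two constants $\Lambda>0$ and $\nu>4$ are given.
\begin{itemize}
\item[(H1)] The density $f$ is positive, and $\ell=\ln f$ is of class $C^3$ with $|\ell''|\leq\Lambda$ and $|\ell'''|\leq\Lambda$.
\item[(H2)] $\dE[\veps_1]=0$ and $\dE[|\veps_1|^\nu]\leq\Lambda$.
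\item[(H3)] The initial vector is deterministic and $\|\Phi_0\|\leq\Lambda$.
\end{itemize}
Examples are the centered Gaussian and logistic laws, centered finite Gaussian mixtures, and Student laws with more than 4 degrees of freedom.

\subsection{Asymptotic behaviors}

\begin{thm}[Arbitrary roots]\label{ThmAll}
Fix any $\theta\in\dR^p$ and assume {\rm (H1)--(H3)}. As $n$ tends to infinity,
\begin{itemize}
\item[(i)] $\Delta(\heps,\Pi_0\veps)\to0$ if an intercept is fitted;
\item[(ii)] $\Delta(\heps,\veps)\to0$ if no intercept is fitted and $\Theta(1)\neq0$.
\end{itemize}
\end{thm}
\begin{proof}
See Section \ref{SecRed}.
\end{proof}

\begin{rem}
By conditioning, Theorem \ref{ThmAll} extends to any random $\Phi_0$ independent of the noise. In case (i), an unknown constant may be added to all the observations, since this leaves $\heps$ unchanged.
\end{rem}

The next result allows roots which approach the unit circle from inside, or approach each other, at any speed.

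\begin{thm}[Uniformity]\label{ThmUnif}
Whether or not an intercept is fitted,
\[
\sup\,\Delta(\Pi_0\heps,\Pi_0\veps)\longrightarrow0,
\]
where the supremum is over all $\theta\in\cS$ and all $f$ and $\Phi_0$ satisfying {\rm (H1)--(H3)}. Without intercept, $\Delta(\heps,\veps)\to0$ uniformly over the part of this set where $|\Theta(1)|\geq1/\Lambda$.
\end{thm}
\begin{proof}
See Section \ref{SecRed}.
\end{proof}

\begin{rem}
Two of the restrictions cannot simply be dropped.
\begin{itemize}
\item If $\Delta(\heps,\veps)\to0$, the residual empirical process converges to a Brownian bridge. By \cite{Ling,LW}, this fails for unstable processes with $\Theta(1)=0$ fitted without intercept.
\item Some regularity of $f$ is needed. Take $p=1$, $\theta=0$, $X_0=0$, no intercept and a uniform noise on $[-1,1]$, so that $\heps_t=\veps_t-\hT\veps_{t-1}$. With probability tending to one, $|\hT|>2n^{-3/4}$ and, for each sign, there is an index with $\veps_t>1-n^{-3/4}$ and $\pm\veps_{t-1}>1/2$. Some residual then exceeds 1, and $\Delta(\heps,\veps)\to1$.
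\end{itemize}
\end{rem}

We do not claim that (H1) and (H2) are minimal, and we give no rate of convergence. The two theorems leave out one configuration, in which no intercept is fitted although the process has both a root at 1 and an explosive root.

\section{Goodness-of-fit tests on the residuals}\label{SecTest}

\begin{prop}[Transfer of all symmetric procedures]\label{PropTest}
In either case of Theorem \ref{ThmAll}, let $S_n$ be any sequence of symmetric measurable statistics. Then the total variation distance between the laws of $S_n(\heps)$ and $S_n(\Pi\veps)$ tends to zero. For any sequence of symmetric, possibly randomized, tests $\psi_n:\dR^n\to[0,1]$,
\[
\dE[\psi_n(\heps)]-\dE[\psi_n(\Pi\veps)]\longrightarrow0 .
\]
The same statements hold uniformly for the pairs of vectors in Theorem \ref{ThmUnif}.
\end{prop}
\begin{proof}
Each of these quantities is bounded by the corresponding distance $\Delta$.
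\end{proof}

The density $f$ need not satisfy the null hypothesis, so the proposition transfers the power as well as the level. On $\cS$ it also covers alternatives which depend on $n$, as long as they satisfy (H1) and (H2) with fixed constants.

Consider the Bickel-Rosenblatt statistic
\[
T_n(x)=nh_n\int_\dR\Big(\frac1n\sum_{t=1}^n\dK_{h_n}(s-x_t)-(\dK_{h_n}*f)(s)\Big)^2a(s)\,\dd s,
\qquad \dK_h=h^{-1}\dK(\cdot/h).
\]
Without intercept and for $\Theta(1)\neq0$, every limit theorem in distribution for $T_n(\veps)$ holds for $T_n(\heps)$, with no further condition on $\dK$, $a$ or $h_n$. The same is true for the unsmoothed statistic and for the $L^r$ and uniform norms. For random walks, seasonally integrated processes and ARIMA$(p-1,1,0)$ processes, Theorem \ref{ThmUnif} gives the corresponding statement for centered samples. Note that our hypotheses on the noise are stronger than those of \cite{LNP}.

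No limit law is needed to use Proposition \ref{PropTest}. To test $f=f_0$ with any symmetric statistic, one may simulate i.i.d.\ samples from $f_0$, apply $\Pi$, and use the resulting critical values. This justifies the calibration on the neutral model used in \cite{LNP}, and it applies equally to spacings and to extreme values. Finally, when an intercept is fitted, every symmetric test of normality which is invariant under changes of location and scale, such as the Shapiro-Wilk test, may be used with its i.i.d.\ table whatever $\theta\in\dR^p$.

\appendix

\section{Intermediate results}\label{AppA}

\subsection{Conventions and elementary facts}
We treat two settings together. In the first, $\theta\in\cS$, $f$ and $\Phi_0$ may depend on $n$, subject to (H1)--(H3). Convergence along all such sequences is uniform convergence. In the second, $\theta$, $f$ and $\Phi_0$ are fixed and there is an explosive root. The positive constants $c,C$ change from line to line. They depend on $p,\Lambda,\nu$, on exponents fixed earlier, and on $\theta$ in the second setting. Inequalities are meant for large $n$. We write $P$ for the law of $\veps$ and $f_n=f^{\otimes n}$ for its density.

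Let $L$ be the $n\times n$ lag matrix, with $(Lx)_t=x_{t-1}$ and $(Lx)_1=0$, and let $T_\vartheta=\Theta_\vartheta(L)$. The $j$-th column of $\Phi$ is $L^jX+c_j$, where $c_j$ is made of initial values and is supported on the first $j$ coordinates. A vector $v\in\dR^p$ is identified with the polynomial $v(z)=v_1z+\dots+v_pz^p$. For a Laurent polynomial $a$, we write $a^*(z)=a(1/z)$, and $\|a\|$ is the norm of its coefficients. If $a$ has negative powers, $(a(L)x)_t=\sum_ja_jx_{t-j}$ is used only where all the terms are defined.

By (H1) and (H2), $\dE[\ell'(\veps_1)]=0$, $\dE[\ell'(\veps_1)^2]\leq\Lambda$ and $|\ell'(x)|\leq C(1+|x|)$. Applying functions coordinatewise, we have for all $\delta\in\dR^n$
\begin{equation}\label{LR}
\ln f_n(\veps)-\ln f_n(\veps-\delta)\leq\la\ell'(\veps),\delta\ra+\Lambda\|\delta\|^2/2 .
\end{equation}
By Pinsker's inequality, a deterministic translation by $\delta$ thus moves $P$ by at most $C\|\delta\|$ in total variation.

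A density $q$ on $\dR$ for which $q(x)\de^{Kx^2/2}$ is log-convex is bounded by $\sqrt K$. To see this, integrate $q(x)\de^{-Ky^2/2}\leq\sqrt{q(x+y)q(x-y)}$ in $y$. Integrals of log-convex functions are log-convex, so $\la a,\veps\ra$ has a density bounded by $C/\|a\|$. Likewise, the conditional densities of $X$ on lines are bounded by $C$.

We also use Carleman's inequality \cite[Sec.\ XI.6]{DS}: for a strictly triangular matrix $A$,
\begin{equation}\label{Carl}
\|(I-A)^{-1}\|\leq\exp\big((1+\|A\|_F^2)/2\big).
\end{equation}

\subsection{Asymptotic behavior of the regressors}
For a fixed $\theta\in\cS$, the limit of the normalized Gram matrix is given in \cite{CW}. We need only tightness, but uniformly in $\theta$. The blocking argument below is in the spirit of \cite{Sim}.

\begin{prop}[No explosive root]\label{PropReg}
Let $\theta\in\cS$. There is a deterministic matrix $D$, with $\|D\|\leq n^C$ and $\|D^{-1}\|\leq Cn^{-1/2}$, such that $Z=\Phi D^{-1}$ has the following properties.
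\begin{itemize}
\item[(a)] Its columns are $Z_i=A_i\veps+b_i$, where $A_i$ and $b_i$ are deterministic, $A_i$ is strictly lower triangular and $\|A_i\|_F=1$. The rows of $A_i$ and the vector $b_i$ have norms at most $Cn^{-1/2}$.
\item[(b)] If $\Pi_*$ is a deterministic orthogonal projection whose kernel has a fixed dimension $d$, then $(Z^T\Pi_*Z)^{-1}=\OP(1)$.
\item[(c)] If $|\Theta(1)|\geq c$, then $\one^TZ=\OP(1)$.
\end{itemize}
\end{prop}
\begin{proof}
We have $\Phi v=A(\veps+\sum_j\theta_jc_j)+\sum_jv_jc_j$, where $A=\sum_{j\geq1}a_jL^j$ and $\sum_ja_jz^j=v(z)/\Theta(z)$. Let $N(m)=\sum_{j\leq m}a_j^2$. The sequence $(a_j)_{j\geq1}$ satisfies the linear recurrence with polynomial $\prod_i(z-\lambda_i)$. For each $s\geq1$, it therefore satisfies the one with polynomial $\prod_i(z^s-\lambda_i^s)$. Hence
\[
|a_{j+ps}|\leq2^p\max_{0\leq i<p}|a_{j+is}|\qquad\text{and}\qquad N((p+1)s)\leq CN(ps).
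\]
Iterating gives $N(n)\leq C_\alpha N(\alpha n)$ for every $\alpha>0$. Since $\|A\|_F^2=\sum_{j<n}(n-j)a_j^2$, we obtain
\[
cnN(n)\leq\|A\|_F^2\leq nN(n).
\]
We also have $c\|v\|^2\leq N(n)\leq n^C\|v\|^2$. Choose the columns of $D^{-1}$ so that the associated matrices $A_i$ are orthonormal for the Frobenius product. This gives the bounds on $D$ and (a). Summing the relation $a_j-\sum_i\theta_ia_{j-i}=v_j$ gives $|\Theta(1)\sum_{j\leq t}a_j|\leq C\sqrt{N(n)}$ for $t\leq n$. Thus $\|A_i^T\one\|\leq C/|\Theta(1)|$, and (c) follows.

For (b), fix a unit vector $v$ and $z\in\dR^n$, and cut the time interval into $K=p+d+1$ blocks of nearly equal length. Given the noise before a block, each coordinate of $Zv-z$ in the second half of that block has a density bounded by $C\sqrt n$. Indeed, its coefficients on the noise of the block have squared norm at least $N(n/3K)\geq c/n$. If $Zv-z$ has norm at most $x$ on the block, then half of these coordinates are at most $Cx/\sqrt n$ in modulus. By Markov's inequality, this has conditional probability at most $Cx$. Hence $\dP(\|Zv-z\|\leq x)\leq(Cx)^K$.

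If $\|Z\|_F\leq R$ and $\|\Pi_*Zv\|\leq x$ for some unit $v$, then $\|Zv'-z'\|\leq3x$ for some pair $(v',z')$, with $\|v'\|=1$ and $z'\in\ker\Pi_*$, in a deterministic net of size $C_Rx^{-p-d}$. This has probability at most $C_Rx$. Since $\dE[\|Z\|_F^2]\leq C$, (b) is proved.
\end{proof}

Suppose now that there are $r\geq1$ explosive roots. As in \cite{LaW}, factor $\Theta=\Theta_0\Theta_1$, where $\Theta_1$ has degree $r$ and carries these roots. Filtering $(X_t)$ by $\Theta_1$ gives an autoregression $(Y_t)$ of order $p-r$, with polynomial $\Theta_0$ and noise $(\veps_t)$. Let $Z^Y$ be its matrix from Proposition \ref{PropReg}, which is empty if $r=p$. Let $\Gamma$ be the companion matrix of $\Theta_1$, $E=(1,0,\dots,0)^T\in\dR^r$ and $k=\lceil\ln^2n\rceil$. Define a deterministic $n\times r$ matrix $V$ by its rows
\[
V_t=(\Gamma^{t-1-n}E)^T\ \text{ for }t>n-k,\qquad V_t=0\ \text{ for }t\leq n-k .
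\]
The vector $E$ is cyclic for $\Gamma$. Hence $\sum_t\|V_t\|\leq C$ and $V^T\Pi V\geq cI$. Let $\Pi_V$ be the orthogonal projection whose kernel is spanned by $\ker\Pi$ and the columns of $V$. When $r=0$, we put $\Theta_1=1$, $Y=X$ and $\Pi_V=\Pi$.

\begin{prop}[Explosive and mixed cases]\label{PropExp}
There is a deterministic matrix $D$, with $\|D\|\leq\de^{Cn}$ and $\|D^{-1}\|\leq Cn^{-1/2}$, such that $Z=\Phi D^{-1}=(Z^Y,Z^W)$ has columns $A_i\veps+b_i$, with $A_i$ strictly lower triangular and $\|A_i\|_F+\|b_i\|\leq C$. For every $B$,
\[
Z^W=VK_n+\oP(n^{-B}),
\]
where $K_n$ and $K_n^{-1}$ are $\OP(1)$. Moreover $(Z^T\Pi Z)^{-1}=\OP(1)$.
\end{prop}
\begin{proof}
Let $(W_t)$ be $(X_t)$ filtered by $\Theta_0$, and let $\Psi_t=(W_t,\dots,W_{t-r+1})^T$, so that $\Psi_t=\Gamma\Psi_{t-1}+\veps_tE$. Since $\Theta_0$ and $\Theta_1$ are coprime, the $p-r$ lags of $Y_t$ together with $\Psi_{t-1}$ form a fixed invertible transform of $\Phi_{t-1}$. Let $Z^W$ have rows $(\Gamma^{-n}\Psi_{t-1})^T$. The norm bounds follow from the geometric decay of $\|\Gamma^{-j}\|$. With $\zeta_n=\Psi_0+\sum_{s\leq n}\veps_s\Gamma^{-s}E$, we have
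\[
\Gamma^{-n}\Psi_{t-1}=\Gamma^{t-1-n}\zeta_n+O(\|\Gamma^{-n}\|\,\|\veps\|_\infty).
\]
By cyclicity, $\zeta_n=K_n^TE$, where $K_n^T$ is a polynomial in $\Gamma$ depending linearly on $\zeta_n$. The determinant of $K_n$ is a nonzero polynomial in $\zeta_n$, and $\zeta_n$ converges almost surely to a vector with a density. This proves the expansion, because $\|\Gamma^{-k}\|=o(n^{-B})$. The last claim follows from $V^T\Pi V\geq cI$ and from Proposition \ref{PropReg}(b) for $Y$ and $\Pi_V$.
\end{proof}

\subsection{Asymptotic behavior of the least-squares estimator}
In both settings, $\|Z\|_F$, $Z^T\veps$, $Z^T\ell'(\veps)$ and $\|(I-\Pi_*)\veps\|$ have bounded second moments, the second and third being martingales. Hence
\[
\hu=D(\hT-\theta)=(Z^T\Pi Z)^{-1}Z^T\Pi\veps=\OP(1).
\]
For a real polynomial $a$ of degree at most $2p$, let $\cB_\vartheta a=a\,(\Theta_\vartheta^*)^2+a^*\,\Theta_\vartheta^2$. We call $\vartheta$ \emph{generic} if
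\begin{equation}\label{Gen}
|\vartheta_p|\geq n^{-C_0}\qquad\text{and}\qquad\|\cB_\vartheta a\|\geq n^{-C_0}\|a\|\ \text{ for all such }a .
\end{equation}
The true parameter need not be generic, but its estimator is.

\begin{prop}[Genericity]\label{PropGen}
One can choose $C_0$ so that, with probability tending to one, every $\vartheta$ within $n^{-C_0}$ of $\hT$ is generic.
\end{prop}
\begin{proof}
Consider the polynomial $\cD(\vartheta)=\vartheta_p\det(\cB_\vartheta^T\cB_\vartheta)$. Since $\hT-\theta=\oP(1)$, it suffices to show that $|\cD(\hT)|\geq n^{-C}$ with probability tending to one.

We have $\cD(\vartheta)\neq0$ whenever $\vartheta_p\neq0$ and $\Theta_\vartheta,\Theta_\vartheta^*$ have no common zero. Indeed, $\cB_\vartheta a=0$ then forces $a=\alpha\Theta_\vartheta^2$ for a scalar $\alpha$, and hence $\alpha=0$. This settles the case $r=p$.

Let $r<p$, and let $\widetilde\theta$ be the least-squares estimator for $Y$ computed with $\Pi_V$. By Proposition \ref{PropExp}, $\Theta_{\hT}=\Theta_1\Theta_{\widetilde\theta}+\oP(n^{-B})$ for every $B$, with equality if $r=0$. Evaluating $\cD$ at the parameter of $\Theta_1\Theta_\vartheta$ defines a polynomial $\widetilde\cD$ in $\vartheta\in\dR^{p-r}$. It is nonzero by the previous paragraph. Let $m\geq1$ bound its degree.

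For a nonzero finitely supported sequence $\phi=(\phi_t)_{t\geq1}$, padded with zeros, let $\vartheta_\phi$ be the coefficient of its regression on its $p-r$ lags. Truncating impulse responses shows that these vectors come arbitrarily close to every stable parameter. So we can fix $\phi$ with $\widetilde\cD(\vartheta_\phi)\neq0$. On a line $Y+x\phi$, let $\widetilde G(x)$ be the Gram matrix defining $\widetilde\theta(x)$. Then
\[
(\det\widetilde G(x))^m\,\widetilde\cD(\widetilde\theta(x))
\]
is a polynomial of degree $2m(p-r)$ in $x$. Its leading coefficient is bounded away from zero, because $\Pi_V$ changes $\phi$ and its lags by $o(1)$. The set where its modulus is at most $1/n$ has length $o(1)$, and the conditional density of $Y$ on the line is bounded. Since $\det\widetilde G\leq n^C$ with probability tending to one, the result follows.
\end{proof}

\subsection{Random permutations}
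Let $\fS_k$ be the group of permutations of the coordinates which fix the last $k$ of them, where $k=0$ or $k=\lceil\ln^2n\rceil$.

\begin{lem}\label{LemPerm}
Let $x,y\in[-1,1]^n$ satisfy $|\one^Tx|\leq\sqrt n$ and $|\one^Ty|\leq\sqrt n$. Let $M$ be a matrix with $n$ columns and $\|M\|_F\leq1$, and let $\pi$ be uniform on $\fS_k$. For all $\alpha,B>0$ and $n\geq n_0(\alpha,B)$, we have $\dP(\|M\pi x\|>n^\alpha)\leq n^{-B}$. If $M$ is square with zero diagonal, then also $\dP(|\la\pi y,M\pi x\ra|>n^\alpha)\leq n^{-B}$.
\end{lem}
\begin{proof}
The first claim follows from the second, applied to the off-diagonal part of $M^TM$. Expand $\la\pi y,M\pi x\ra^{2m}$. Apart from its coefficient, each term is a product, over distinct positions $t$, of monomials in $((\pi x)_t,(\pi y)_t)$.

Suppose that $i$ of these positions are at most $n-k$, and that $j$ of those carry a monomial of degree one. The expectation is an average over $i$-tuples of distinct indices. By inclusion-exclusion, the corresponding sum is a combination, over the partitions of the $i$ positions, of products with one unrestricted sum per block. Each of these sums is at most $n$, and at most $2\sqrt n$ if the block is a single monomial of degree one. The expectation is therefore $O(n^{-j/2})$.

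Let $\zeta_t=\mu_t+\zeta_t^0$, where the $\zeta_t^0$ are independent centered standard exponential variables, $\mu_t=n^{-1/2}$ for $t\leq n-k$ and $\mu_t=1$ otherwise. All the moments of $\zeta_t$ of order at least two are at least 1. Comparing term by term,
\[
\dE\big[\la\pi y,M\pi x\ra^{2m}\big]\leq C_m\,\dE\Big[\Big(\sum_{s\neq t}|M_{st}|\zeta_s\zeta_t\Big)^{2m}\Big]\leq C_m'(1+\|\mu\|^2)^{2m}.
\]
The last step is Whittle's inequality \cite{Whi}: the $L^{2m}$ norm of a linear or off-diagonal quadratic form in the $\zeta_t^0$ is at most a constant times the Euclidean norm of its coefficients. Since $\|\mu\|^2\leq k+1$, Markov's inequality concludes the proof.
\end{proof}

\section{Proofs of the main results}\label{AppB}

\subsection{Reduction to two propositions - Proof of Theorems \ref{ThmAll} and \ref{ThmUnif}}\label{SecRed}
Let $F(X)=X-\Phi\hT$. Each assertion of the theorems reads $\Delta(\Pi'F(X),\Pi'\veps)\to0$, with $\Pi'=\Pi_0$ in the \emph{centered} cases and $\Pi'=I$ in the \emph{raw} cases. Let $N$ be an independent standard Gaussian vector of $\dR^n$, and put
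\[
\Delta_B(x,y)=\Delta(x+n^{-B}N,\,y+n^{-B}N).
\]
This is a pseudometric bounded by $\Delta$, and it tends to zero if $\|x-y\|=\oP(n^{-B})$.

\begin{prop}[Approximation]\label{PropApp}
In all the cases of Theorems \ref{ThmAll} and \ref{ThmUnif}, and for every $B>0$, we have $\Delta_B(\Pi'F(X),\Pi'\veps)\to0$.
\end{prop}

\begin{prop}[Regularity]\label{PropSmooth}
In both settings, $\Delta(F(X),F(X)+n^{-B}N)\to0$ for all large enough $B$.
\end{prop}

Since $\Pi'$ is a projection which commutes with permutations,
\[
\Delta(\Pi'F(X),\Pi'\veps)\leq\Delta(F(X),F(X)+n^{-B}N)+\Delta_B(\Pi'F(X),\Pi'\veps)+\Delta(\veps+n^{-B}N,\veps).
\]
The last term is at most $Cn^{1/2-B}$. The two propositions therefore imply both theorems. The first is proved in Sections \ref{SecNonExp} and \ref{SecExp}, the second in Sections \ref{SecThick} and \ref{SecFine}.

\subsection{Stable and unit roots - Proof of Proposition \ref{PropApp} on $\cS$}\label{SecNonExp}
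We perturb the estimator at a small scale, a device related to Le Cam's discretization. We then show that this scale can be increased without changing the law of the unordered residuals.

Let $\theta\in\cS$, let $\Pi_*$ be as in Proposition \ref{PropReg}(b), and in this section put $\hu=(Z^T\Pi_*Z)^{-1}Z^T\Pi_*\veps$. Let $\beta=1/\nu$. Proposition \ref{PropReg}(a) and the Marcinkiewicz-Zygmund inequality give
\[
\|\veps\|_\infty=\OP(n^\beta),\qquad\|Z_i\|_\infty=\OP(n^{\beta-1/2}).
\]
Put $\kappa=(1/2-2\beta)/3>0$, $\tau_j=n^{-j\kappa}$ and $Z_0=\one/\sqrt n$. Let $U_0$ and the coordinates of $U\in\dR^p$ be standard Laplace variables, independent of each other and of $\veps$. Define
\[
e_\tau=\veps^\circ-\Pi'Z(\hu+\tau U).
\]
Here $\veps^\circ=\veps-\tau_1U_0Z_0$ in the centered case. In the raw case, $\veps^\circ=\veps$ and we assume $|\Theta(1)|\geq c$. The law of $\veps^\circ$ is within $o(1)$ of $P$ in total variation.

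\begin{lem}\label{LemScale}
For each fixed $j\geq1$, the law of $e_{\tau_j}$, averaged over $\fS_k$, is within $o(1)$ of $P$ in total variation.
\end{lem}

Take $k=0$ and $\Pi_*=\Pi$. Since $\Pi'e_{\tau_j}=\Pi'F(X)+\OP(\tau_j)$ and $j$ is arbitrary, the lemma gives Proposition \ref{PropApp} on $\cS$.

To prove the lemma, we first compute the density of $e_\tau$. Write $e_\tau=\veps-Zu-u_0Z_0$ with $u=\hu+\tau U$. In the centered case, $u_0=\tau_1U_0-Z_0^TZu$ and we put $w=(u_0,u)$. In the raw case, $u_0=0$ and $w=u$. The density of $w$ given $\veps$ is
\[
k_\tau(\veps,w)=\prod_{i=1}^p\frac{\de^{-|u_i-\hu_i|/\tau}}{2\tau}\ \times\ \frac{\de^{-|u_0+Z_0^TZu|/\tau_1}}{2\tau_1},
\]
without the last factor in the raw case. For fixed $w$, the map $\veps\mapsto e=\veps-Zu-u_0Z_0$ is affine. Its linear part is $I-A_u$, where $A_u=\sum_{i\geq1}u_iA_i$, and has determinant one. Let $\veps(e,w)$ be its inverse. With respect to $P(\dd e)\,\dd w$, the pair $(e_\tau,w)$ has density
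\[
\rho(e,w)=k_\tau(\veps(e,w),w)\,\frac{f_n(\veps(e,w))}{f_n(e)} .
\]
The averaged law of $e_\tau$ thus has $P$-density $q_\tau(e)=\dE_\pi\int\rho(\pi e,w)\,\dd w$, with $\pi$ uniform on $\fS_k$. The key point is that $q_\tau$ is insensitive to displacements much larger than $\tau$.

\begin{lem}\label{LemRep}
Let $\tau=\tau_j$ and $0<\sigma\leq n^\kappa\tau$. Let $h$ be a function of $(\veps,U,U_0)$ such that
\[
\|h\|=\OP(\sigma),\qquad\|h\|_\infty=\OP(\sigma n^{\beta-1/2}),\qquad\one^Th=\OP(\sigma).
\]
Then $q_\tau(e_\tau+h)\geq(1-\oP(1))\,q_\tau(e_\tau)$.
\end{lem}
\begin{proof}
Write $e=e_\tau$ and note that $\sigma\leq1$. Given $(\veps,U,U_0)$, draw $(\pi,w')$ with density $\rho(\pi e,w')/q_\tau(e)$ with respect to the product of the uniform law and Lebesgue measure. Put $e'=\pi e$ and $h'=\pi h$. We have resampled $(e,w)$ conditionally on the orbit of $e$, so $(e',w')$ has the same law as $(e,w)$. This is the identity known in statistical physics under the name of Nishimori. In particular, $\veps'=\veps(e',w')$ has law $P$ and satisfies all the bounds obtained for $\veps$. Moreover,
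\[
\frac{q_\tau(e+h)}{q_\tau(e)}=\dE\Big[\frac{\rho(e'+h',w')}{\rho(e',w')}\,\Big|\,\veps,U,U_0\Big].
\]
The ratio inside is nonnegative, so it suffices to show that it tends to 1 in probability.

Let $M_i=A_i(I-A_{u'})^{-1}$, which is strictly lower triangular. Then $Z_i(\veps')=M_ie'+z_i$, where $M_i$ and $z_i$ depend on $w'$ only. By \eqref{Carl}, $\|M_i\|_F+\|z_i\|\leq C_R$ when $\|w'\|\leq R$. Let $g$ be the vector $(\ell''(e_t)h_t)_t$. We claim that, for $x\in\{h,\Pi_0g\}$ and $y\in\{e,\ell'(e)\}$, all the quantities
\begin{equation}\label{Small}
\|M_i\pi x\|,\quad\|(I-\Pi_*)\pi x\|,\quad\la z_i,\pi x\ra,\quad\la\pi y,M_i\pi x\ra,\quad\la\pi x,M_i\pi y\ra
\end{equation}
are $\OP(\sigma n^{-2\kappa})$.

Indeed, $\|y\|_\infty=\OP(n^\beta)$ and $\one^Ty=\OP(\sqrt n)$, because $\|e-\veps\|=\OP(1)$. Fix $e$ and $h$ for which these bounds and the assumed bounds on $h$ hold with constant $R$, and fix $\|w'\|\leq R$. Since $2\beta-1/2=-3\kappa$, Lemma \ref{LemPerm} shows that one of the quantities \eqref{Small} exceeds $\sigma n^{-2\kappa}$ in modulus for at most a proportion $n^{-B}$ of the permutations, with $B$ arbitrary. On the other hand, the density used to draw $(\pi,w')$ is at most $n^C$ at the point drawn, with probability tending to one. This holds because $\dP(q_\tau(e)<1/n)\leq1/n$, because $k_\tau\leq n^C$, and because $f_n(\veps')/f_n(e')=\OP(1)$ by \eqref{LR}. Integrating over $\|w'\|\leq R$, taking $B>C$ and then $R$ large proves the claim.

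Now replace $e'$ by $e'+h'$, with $w'$ fixed. The column $Z_i$ changes by $d_i=M_ih'$, and $\veps'$ changes by $h'+d$, where $d=\sum_iu_i'd_i$. By \eqref{Small}, both $Z^T\Pi_*Z$ and $Z_0^TZu'$ change by $\OP(\sigma n^{-2\kappa})$. The change in $Z_i^T\Pi_*\veps'$ is
\[
\la d_i,\Pi_*\veps'\ra+\la Z_i+d_i,\Pi_*(h'+d)\ra
=\la e',M_ih'\ra+\la h',M_ie'+z_i\ra+\OP(\sigma n^{-2\kappa}),
\]
since $\veps'-e'$, $(I-\Pi_*)\veps'$, $Z_i$ and $h'$ have norms $\OP(1)$. This is again $\OP(\sigma n^{-2\kappa})$. So $\hu$ changes by $\oP(\tau)$ and $Z_0^TZu'$ by $\oP(\tau_1)$. It follows that $\ln k_\tau$ changes by $\oP(1)$.

It remains to treat the likelihood ratio. The vector $\delta=\veps'-e'=\sum_iu_i'(M_ie'+z_i)+u_0'Z_0$ has the law of $\veps-e$. Thus $\|\delta\|=\OP(1)$, $\|\delta\|_\infty=\oP(1)$ and $Z_0^T\delta=\oP(1)$. In the raw case, the last bound uses Proposition \ref{PropReg}(c). By (H1), the change in $\ln f_n(\veps')-\ln f_n(e')$ is
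\[
\la\ell'(e'),d\ra+\la\delta,\pi g\ra+O\big(\|d\|(\|\delta\|+\|h\|+\|d\|)\big)+O\big(\|\delta\|\,\|h\|(\|\delta\|_\infty+\|h\|_\infty)\big).
\]
Here $\la\delta,\pi g\ra=\la\delta,\pi\Pi_0g\ra+(Z_0^T\delta)(Z_0^Tg)$. By \eqref{Small}, every term is $\oP(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemScale}]
For two $P$-densities $q,q'$, the function $\psi=q/(q+q')$ satisfies
\begin{equation}\label{LeCam}
\int\psi\,(q-q')\,\dd P=\frac12\int\frac{(q-q')^2}{q+q'}\,\dd P\geq\frac14\Big(\int|q-q'|\,\dd P\Big)^2 .
\end{equation}
Take $q=q_{\tau_{i+1}}$ and $q'=q_{\tau_i}$. Lemma \ref{LemRep} applies at both scales to $h=\pm(e_{\tau_i}-e_{\tau_{i+1}})$, with $\sigma=\tau_i$. It gives
\[
q(e_{\tau_i})\geq(1-\oP(1))\,q(e_{\tau_{i+1}})\qquad\text{and}\qquad q'(e_{\tau_{i+1}})\geq(1-\oP(1))\,q'(e_{\tau_i}).
\]
Hence $\psi(e_{\tau_{i+1}})\leq\psi(e_{\tau_i})+\oP(1)$. The function $\psi$ is bounded and $\fS_k$-invariant, so the left-hand side of \eqref{LeCam} equals $\dE[\psi(e_{\tau_{i+1}})-\psi(e_{\tau_i})]\leq o(1)$.

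Next take $q=q_{\tau_1}$ and $q'=1$. Lemma \ref{LemRep} applies to $h=\veps^\circ-e_{\tau_1}$, with $\sigma=1$, and gives $\psi(e_{\tau_1})\leq\psi(\veps^\circ)+\oP(1)$. Since the law of $\veps^\circ$ is close to $P$, \eqref{LeCam} shows that $q_{\tau_1}\to1$ in $L^1(P)$. The triangle inequality over these $j$ comparisons ends the proof.
\end{proof}

\subsection{Explosive roots - End of the proof of Proposition \ref{PropApp}}\label{SecExp}
We are in the second setting, so that $\Pi'=\Pi$. Apply the previous section to $Y$, with $\Pi_*=\Pi_V$ and $k=\lceil\ln^2n\rceil$. In the raw case this is allowed, since $\Theta_0(1)\neq0$. By Proposition \ref{PropExp}, for $j$ large,
\[
\heps=\Pi_V(\veps-Z^Y\hu)+\oP(n^{-B})=\Pi_Ve_{\tau_j}+\oP(n^{-B}).
\]
The projection $\Pi_V$ commutes with $\fS_k$, so Lemma \ref{LemScale} gives $\Delta_B(\heps,\Pi_V\veps)\to0$. When $r=p$, this follows from Proposition \ref{PropExp} alone.

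Let $\tau=n^{-B-1}$, let $U$ now be uniform on $[0,1]^r$ and independent of $\veps$, and put
\[
\eta=\veps-Vb,\qquad b=(V^T\Pi V)^{-1}(V^T\Pi\veps-\tau U).
\]
Then $\Pi_V\veps=\Pi\eta+O(\tau)$, and the next lemma completes the proof of Proposition \ref{PropApp}. The last coordinates of $\eta$ are strongly distorted, but they cannot be located after a permutation.

\begin{lem}
We have $\Delta(\eta,\veps)\to0$.
\end{lem}
\begin{proof}
We use the second moment method. Let $\chi_\tau$ be the density of $\tau U$. The pair $(\eta,b)$ has density $f_n(\eta+Vb)\det(V^T\Pi V)\,\chi_\tau(V^T\Pi\eta)$. Write $S$ for the sum of the coordinates. Let $\cE$ be the event on which
\[
\|b\|\leq R,\qquad f_n(\veps)\leq Rf_n(\eta),\qquad\max_{t>n-k}|\eta_t|\leq n^{1/4},\qquad|S(\eta)|\leq R\sqrt n .
\]
By \eqref{LR}, $\limsup_n\dP(\cE^c)$ tends to zero as $R$ grows. The law of $\eta$ restricted to $\cE$ has a $P$-density $\psi(x,S)$ which depends only on the last $k$ coordinates $x$ and on $S$. It vanishes unless $\|x\|_\infty\leq n^{1/4}$ and $|S|\leq R\sqrt n$, and
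\[
\psi(x,S)\leq C_R\,\chi_\tau\Big(\sum_{t>n-k}x_tV_t^T-Sv_n\Big),
\]
where $v_n=V^T\one/n$ with an intercept and $v_n=0$ without. Cut the $k$ arguments into blocks of $r$ consecutive ones, starting from the end. The rows $V_t$ of the $i$-th block have a determinant of modulus at least $C^{-i}$. So the integral of $\psi$ over that block against $f^{\otimes r}$ is at most $C_RC^i$. In particular,
\[
m(S)=\int\psi(x,S)\,f^{\otimes k}(x)\,\dd x\leq C_R .
\]

For a tuple $J$ of $k$ distinct indices, put $\psi_J=\psi(\veps_J,S(\veps))$. Since $f$ is bounded with a finite variance, the density of $S(\veps)/\sqrt n$ converges uniformly to a Gaussian density \cite[Sec.\ XV.5]{Fel}. Therefore, given $S$, the density of any $i\leq2k$ coordinates of $\veps$ is $(1+o(1))f^{\otimes i}$, uniformly for $|S|\leq R\sqrt n$ and coordinates bounded by $n^{1/4}$. Hence $\dE[\psi_J\,m(S)]$ equals $\dE[m(S)^2]+o(1)$, and so does $\dE[\psi_J\psi_{J'}]$ for disjoint $J$ and $J'$.

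Suppose that $J$ and $J'$ share exactly $j\geq1$ indices. For independent uniform tuples, this has probability at most $(2k^2/n)^j$. If $(j+1)r\leq k$, one of the first $j+1$ blocks of $J'$ avoids $J$. Integrating over it first gives $\dE[\psi_J\psi_{J'}]\leq C_RC^{j+1}$. In all cases, $\dE[\psi_J\psi_{J'}]\leq C_R\tau^{-r}$. The intersecting pairs thus contribute at most
\[
C_R\sum_{j\geq1}(Ck^2/n)^j+C_R\,\tau^{-r}\sum_{j>k/r-1}(2k^2/n)^j=o(1).
\]
So the average of the $\psi_J$ differs from $m(S)$ by $o(1)$ in $L^2(P)$.

Let $q$ be the $P$-density of the symmetrized law of $\eta$. We have shown that $q$ is within $\dP(\cE^c)+o(1)$ of a function of $S$ in $L^1(P)$. It is therefore within twice this distance of its conditional expectation given $S$. The latter is the likelihood ratio of $S(\eta)$ to $S(\veps)$. Each of these two sums is $(1+O(1/n))\sum_{t\leq n-k}\veps_t$, with a deterministic factor, plus an independent term which is $\OP(k)$. By the local limit theorem, the ratio tends to 1 in $L^1(P)$. It remains to let $R$ grow.
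\end{proof}

\subsection{The thickness of the normal equations}\label{SecThick}
We return to both settings and to the projection $\Pi$. For $\gamma\in\dR^p$, let $F_\gamma(X)=F(X)+\Phi G^{-1}\gamma$. These are the residuals for which the normal equations have right-hand side $\gamma$. The following lemma is the step which fails for a deterministic design.

\begin{lem}\label{LemThick}
There is a constant $C_1$ such that the total variation distance between the laws of $F(X)$ and $F_\gamma(X)$ tends to zero, uniformly in $\|\gamma\|\leq\de^{-C_1n}$.
\end{lem}
\begin{proof}
Call a quantity \emph{moderate} if it is bounded by $\de^{Cn}$. On a ball of moderate radius, the log-density of $X$ has a moderate gradient. Liouville's formula then gives the following principle. Let $\cG$ be a subset of such a ball. Consider a vector field, possibly depending on time, whose $C^1$ norm on an $\de^{-Cn}$-neighborhood of $\cG$ is at most $\de^{-C'n}$, with $C'$ large enough. Up to time one, its flow is defined and injective on $\cG$, and it multiplies the probability of every Borel subset of $\cG$ by $1+o(1)$.

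Let $\cG$ be the set where $\|X\|$ is moderate, $\|G^{-1}\|\leq1$, $\|\hT-\theta\|\leq1$, $\hT$ is generic, and
\begin{equation}\label{Auto}
\sum_{t=11p}^{n-10p}(Q(L)\veps)_t^2\geq\|Q\|^2
\end{equation}
for all Laurent polynomials $Q$ with powers between $-2p$ and $2p+1$. By Appendix \ref{AppA} and the law of large numbers for the autocovariances of the noise, $\dP(X\in\cG)\to1$. For $\vartheta=\hT(X)$, write $T=T_\vartheta$, $e=X-\Phi\vartheta$ and $y=T^{-1}X$. Put $m_j=\la\Pi e,L^jy\ra$ for $1\leq j\leq2p$, and define a $p\times p$ matrix $J=J(X)$ by
\[
J_{ij}=\la\Pi e,L^iT^{-1}(L^jX+c_j)\ra=m_{i+j}+\la\Pi e,L^iT^{-1}c_j\ra .
\]
On $\cG$, both $T^{-1}$ and $J$ are moderate. The normal equations are
\begin{equation}\label{Normal}
m_i-\sum_{j=1}^p\vartheta_jm_{i+j}+\la\Pi e,c_i\ra=0,\qquad1\leq i\leq p .
\end{equation}

\emph{Step 1: a flow which fixes $\hT$ and translates $J$.} Let $w\in\dR^n$ be supported on $K=[10p,n-10p]$. Keeping $\vartheta$ fixed, move $X$ with velocity $\dot X=T\dot y$, where $\dot y=T^T(I-L^T)w$. Then $\dot e=T^2\dot y$. The vectors $\dot e$ and $L^j\dot y$ have zero sum and vanish near both ends. So $\la\Pi e,c_i\ra$ has zero derivative. The same holds for $\la\Pi e,L^iT^{-1}c_j\ra$: after transposition, the factor $T^T$ of $\dot y$ cancels $T^{-1}$, and what remains is supported outside $K$. Since $e=T^2y$ after the first $p$ coordinates,
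\[
\dot m_j=\la T^2\dot y,L^jy\ra+\la T^2y,L^j\dot y\ra=\la w,\omega_j\ra ,
\]
where $\omega_j$ is the restriction to $K$ of $Q_j(L)X$, and $Q_j=(1-z)\,\cB_\vartheta(z^j)$.

Filtering $\sum_ja_j\omega_j$ by $\Theta$ gives $\sum_ja_jQ_j(L)\veps$ on $[11p,n-10p]$. By \eqref{Gen} and \eqref{Auto}, the Gram matrix of $\omega_1,\dots,\omega_{2p}$ is thus at least $n^{-C}I$ on $\cG$. Define $\mu\in\dR^{2p}$ by
\[
\mu_j=0\ \ (j>p+1),\qquad\mu_{p+1}=1,\qquad\mu_i=\sum_j\vartheta_j\mu_{i+j}\ \ (i=p,\dots,1).
\]
Choose $w$ in the span of the $\omega_j$ so that $\dot m=\mu$. This defines a vector field $X\mapsto\dot X$. It is rational of bounded degree, with denominators at least $\de^{-Cn}$ on $\cG$, so its $C^1$ norm is moderate on an $\de^{-Cn}$-neighborhood of $\cG$. By \eqref{Normal}, $\hT$ is constant along its flow $\cF_s$. Consequently
\[
J(\cF_sX)=J(X)+sH,\qquad H=(\mu_{i+j})_{1\leq i,j\leq p}.
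\]
The matrix $H$ depends on $\hT$ only. It is anti-triangular with a unit antidiagonal, so $\det H=\pm1$.

\emph{Step 2: $J^{-1}$ is moderate.} Let $\cG_\delta=\cG\cap\{|\det J|\leq\delta\}$ and $s_0=\de^{-C'n}$, with $C'$ large. By the principle above, $\dP(X\in\cG_\delta)\leq2\,\dP(X\in\cF_s\cG_\delta)$ for $0\leq s\leq s_0$. If $X\in\cF_s\cG_\delta$, then $|\det(J(X)-sH)|\leq\delta$. For a given $X$, this confines $s$ to a set of length at most $2p\delta^{1/p}$. Integrating in $s$ gives
\[
\dP(X\in\cG_\delta)\leq4p\,\delta^{1/p}/s_0 .
\]
Take $\delta=(s_0/n)^p$ and remove $\cG_\delta$ from $\cG$. Then $J^{-1}$ is moderate on $\cG$, and we still have $\dP(X\in\cG)\to1$.

\emph{Step 3: conclusion.} Let $\dot X$ now be an arbitrary velocity, and let $\dot\vartheta$ and $\dot F$ be the derivatives of $\hT$ and $F$ in that direction. Then $\dot X=T^{-1}(\dot F+\Phi\dot\vartheta)$. Differentiating $\Phi^T\Pi F=0$ gives
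\[
(J\dot\vartheta)_i=-\la\Pi e,L^iT^{-1}\dot F\ra-\la L^iX+c_i,\Pi\dot F\ra .
\]
So $\|\dot X\|\leq\de^{Cn}\|\dot F\|$, and the Jacobian matrix $F'$ has a moderate inverse on $\cG$. The first two derivatives of $F_\gamma$ are moderate near $\cG$. For $C_1$ large, the principle therefore applies to the time-dependent field $-(F_{s\gamma}')^{-1}\Phi G^{-1}\gamma$, $0\leq s\leq1$. Its flow $\cF$ at time one satisfies $F_\gamma\circ\cF=F$ on $\cG$. Hence $\dP(F(X)\in A)\leq\dP(F_\gamma(X)\in A)+o(1)$, uniformly over Borel sets $A$.
\end{proof}

\subsection{From exponential to polynomial scales - Proof of Proposition \ref{PropSmooth}}\label{SecFine}
Let $\Sigma=Z^T\Pi Z$. Let $U$ be an independent standard Gaussian vector of $\dR^p$, and let $\varphi_\tau$ be the density of $\tau U$. Put
\[
u=\hu-\tau\Sigma^{-1}U,\qquad e^\tau=\veps-Zu=F_{\tau D^TU}(X).
\]
By Lemma \ref{LemThick}, $\Delta(F(X),e^{\tau_-})\to0$ for $\tau_-=\de^{-C_2n}$, with $C_2$ large. We compare $\tau_-$ with $\tau_+=n^{-B_+}$, where $B_+>C_0$ will be chosen below.

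For fixed $u$, we regard $\veps$, $X$, $Z$ and $\Sigma$ as functions of $e=\veps-Zu=X-\Phi\vartheta$, where $\vartheta=\theta+D^{-1}u$. The map $e\mapsto\veps$ is affine with determinant one. By \eqref{Carl}, its linear part is bounded by $C_R$ for $\|u\|\leq R$. Let $s_u(e)=Z^T\Pi e$, a quadratic function of $e$. The pair $(e^\tau,u)$ has Lebesgue density $f_n(\veps)\det(\Sigma)\,\varphi_\tau(s_u(e))$.

We first smooth and truncate this density. Let $\widetilde\ell$ be the convolution of $\ell$ with an even $C^\infty$ mollifier of width $1/n$, and let $\widetilde f_n(x)=\exp\sum_t\widetilde\ell(x_t)$. By (H1), $\widetilde f_n=(1+O(1/n))f_n$ uniformly. Put $\widetilde P(\dd e)=\widetilde f_n(e)\,\dd e$ and $\cL=\ln\widetilde f_n(\veps)-\ln\widetilde f_n(e)$. Let $\chi:\dR\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define
\[
a_u(e)=\de^{\cL}\det(\Sigma)\ \chi\Big(\frac{\|\veps\|^2}{Rn}\Big)\,\chi\Big(\frac{\|Z\|_F^2}R\Big)\,\chi\Big(\frac{\cL}R\Big)\,\big(1-\chi(2R\det\Sigma)\big).
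\]
Let $\cU$ be the set of $u$ such that $\|u\|\leq R$ and $\vartheta$ is generic. For $u\in\cU$, we have $0\leq a_u\leq C_R$, and $\Sigma\geq c_RI$ on the support of $a_u$. On this compact support, the derivatives of $a_u$ and $\ln\widetilde f_n$ of any fixed order are at most $n^C$. Here and below, the exponents do not depend on $R$. By \eqref{LR} and Appendix \ref{AppA}, for $\tau\leq\tau_+$ the law of $e^\tau$ is within $\alpha_R+o(1)$ of $q^\tau\widetilde P$ in total variation, where
\[
q^\tau(e)=\int_{\cU}a_u(e)\,\varphi_\tau(s_u(e))\,\dd u
\]
and $\alpha_R\to0$ as $R$ grows. For $\xi\in\dR^p$, let $N_u(\xi)$ be the norm in $L^2(\widetilde P)$ of the average of $a_u\,\de^{\di\la\xi,s_u\ra}$ over all $n!$ permutations of its argument.

\begin{lem}\label{LemFourier}
There is a constant $B_0$, independent of $R$, such that $N_u(\xi)\leq\|\xi\|^{-p-1}$ for all $u\in\cU$ and $n^{B_0}\leq\|\xi\|\leq\tau_-^{-2}$, when $n$ is large.
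\end{lem}

Assume this lemma for the moment. By Fourier inversion, the norm in $L^1(\widetilde P)$ of the symmetrization of $q^{\tau_-}-q^{\tau_+}$ is at most
\[
C_R\sup_{u\in\cU}\int_{\dR^p}\min(1,\tau_+^2\|\xi\|^2)\,\de^{-\tau_-^2\|\xi\|^2/2}\,N_u(\xi)\,\dd\xi .
\]
We always have $N_u\leq C_R$. So the region $\|\xi\|<n^{B_0}$ contributes $o(1)$ if $2B_+>(p+2)B_0$, and so does the region $\|\xi\|>\tau_-^{-2}$. The rest is $o(1)$ by the lemma. Letting $R$ grow, we obtain $\Delta(F(X),e^{\tau_+})\to0$.

The gradient of $q^{\tau_+}\widetilde f_n$ has Lebesgue $L^1$ norm at most $n^C$. Hence $\Delta(e^{\tau_+},e^{\tau_+}+n^{-B}N)\to0$ for $B>C+1$. Since $\Delta_B\leq\Delta$, the triangle inequality gives Proposition \ref{PropSmooth}.

\begin{proof}[Proof of Lemma \ref{LemFourier}]
Put $\lambda=\|\xi\|$ and $x=\lambda^{-1/4}$, so that
\begin{equation}\label{Range}
\de^{-C_2n}\leq x\leq n^{-B_0/4}.
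\end{equation}
No exponent $C$ in this proof depends on $B_0$. By taking $B_0$ large, we may therefore absorb any factor $n^C$ into a fixed small power of $1/x$. Let $v=D^{-1}\xi/\lambda$ and $z=\Phi v$. Then $\la\xi,s_u(e)\ra=\lambda\la z,\Pi e\ra$. The vector $z$ is affine in $e$, with linear part $A=v(L)T_\vartheta^{-1}$, and $\|A\|_F\leq C_R$. The gradient of $\la z,\Pi e\ra$ is
\[
\omega(e)=\Pi z+A^T\Pi e .
\]

\emph{Step 1: non-stationary phase.} With $\pi$ uniform on all permutations,
\[
N_u(\xi)^2=\dE_\pi\int a_u(e)\,a_u(\pi e)\,\widetilde f_n(e)\,\de^{\di\lambda\Psi(e)}\,\dd e ,
\]
where $\Psi$ is quadratic, its Hessian is bounded by $C_R$, and $\nabla\Psi(e)=\omega(e)-\pi^{-1}\omega(\pi e)$. Call $\pi$ \emph{admissible} for $e$ if $\|\pi\omega(e)-\omega(\pi e)\|\leq x$.

Split the integral with the factor $\chi(2\|\nabla\Psi\|^2/x^2)$, which vanishes unless $\pi$ is admissible. On the complementary part, $\|\nabla\Psi\|\geq x/2$. There we integrate by parts $4p+8$ times with the operator $(\di\lambda)^{-1}\|\nabla\Psi\|^{-2}\,\nabla\Psi\cdot\nabla$, which leaves $\de^{\di\lambda\Psi}$ invariant. This part is at most $n^C(\lambda x^2)^{-4p-8}=n^C\lambda^{-2p-4}$. It is thus enough to prove that, for $e$ of law $P$ and $\pi$ independent of $e$,
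\begin{equation}\label{Goal}
\dP\big(a_u(e)\neq0,\ \pi\text{ is admissible for }e\big)\leq x^{8p+16}.
\end{equation}

\emph{Step 2: counting admissible permutations.} Away from the ends, $T_\vartheta z=v(L)e$. Also $T_\vartheta^TA^T=v(L)^T$. So, for every $e$ and $3p\leq t\leq n-3p$,
\begin{equation}\label{Rec}
\big((\Theta_\vartheta\Theta_\vartheta^*)(L)\,\omega(e)\big)_t=\big((v\Theta_\vartheta^*+v^*\Theta_\vartheta)(L)\,e\big)_t+c(e),
\end{equation}
where $c(e)$ comes from the centering and does not depend on $t$. The latest index in this relation is $t+p$, and it enters only through the corresponding coordinate of
\[
y=\vartheta_p\,\omega(e)+v_p\,e .
\]
Fix $e$, write \eqref{Rec} for $\pi e$, and subtract consecutive equations. If $\pi$ is admissible and $5p<t\leq n-2p$, we find that $(\pi y)_t$ is within $C_3x$ of a fixed linear function of the $2p+1$ preceding coordinates of $\pi e$ and $\pi\omega(e)$.

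Sort the coordinates of $y$ and cut at every gap larger than $2C_3x$. This divides the indices into $M=M(e)$ clusters, of sizes $n_1,\dots,n_M$. If two admissible permutations agree before such a position $t$, they place indices of the same cluster at $t$. An admissible permutation is therefore determined by its first $5p$ entries, its last $2p$ entries, and the order in which it visits the members of each cluster. This is the classical encoding of a path by its successive exits, as used for counting Euler circuits. The proportion of admissible permutations is at most
\begin{equation}\label{Count}
n^{7p}\,\frac{n_1!\cdots n_M!}{n!}\leq n^{7p}\,\frac{(n-M+1)!}{n!}\leq n^{7p}\Big(\frac{\de}{n}\Big)^{M-1}.
\end{equation}
If $M\geq c\ln(1/x)$ for some constant $c>0$, the right-hand side is eventually smaller than any fixed power of $x$. We now show that this holds when $a_u(e)\neq0$, outside an event of probability at most $x^{cn}$. This will prove \eqref{Goal}.

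\emph{Step 3: the case $\|v\|\geq x^{1/2}$.} Let $b=\vartheta_pv+v_p\Theta_\vartheta/2$ and $Q=(1-z)(b\Theta_\vartheta^*+b^*\Theta_\vartheta)$, where $z$ stands for the polynomial variable. By \eqref{Rec}, filtering $y$ by $(1-z)\Theta_\vartheta\Theta_\vartheta^*$ gives $Q(L)e$ for $3p<t\leq n-3p$. Since $b(0)=v_p/2$, we have $\|b\|\geq c|\vartheta_p|\,\|v\|$. Since $\Theta_\vartheta\Theta_\vartheta^*\,Q=(1-z)\,\cB_\vartheta(b\Theta_\vartheta)$, genericity gives $\|Q\|\geq n^{-C}x^{1/2}$.

Suppose that $a_u(e)\neq0$ and $M\leq n/20p$. Then $\|y\|_\infty\leq n^C$, and $y$ is within $Cnx$, in maximum norm, of a vector taking at most $n/20p$ distinct values in $x\mathbb Z\cap[-n^C,n^C]$. There are at most $n^n(n^C/x)^{n/20p}$ such vectors. Each of them prescribes the numbers $(Q(L)e)_t$ within $Cnx$. Taking $t$ at spacing $2p+2$, we find at least $n/5p$ of these numbers which are independent, with densities bounded by $n^Cx^{-1/2}$. The event considered has therefore probability at most
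\[
n^n\,(n^C/x)^{n/20p}\,(n^Cx^{1/2})^{n/5p}\leq x^{n/40p}.
\]
Outside it, $M>n/20p\geq c\ln(1/x)$ by \eqref{Range}.

\emph{Step 4: the case $\|v\|<x^{1/2}$.} Here the bound on $M$ is deterministic. Assume $a_u(e)\neq0$. Then the vector $z=\Phi v$ satisfies $\|z\|^2\geq\xi^T\Sigma\xi/\lambda^2\geq c_R$, and $\|Y\|_\infty\leq n^C$. For $t>r$,
\[
(\Theta_1(L)z)_t=\sum_iv_iY_{t-i}=O(n^Cx^{1/2}).
\]
This is impossible if $r=0$, so there are explosive roots. With $S_t=(z_t,\dots,z_{t-r+1})^T$, solving the recurrence backwards gives
\[
S_{n-j}=\Gamma^{-j}S_n+O(n^Cx^{1/2}),\qquad0\leq j\leq n-r .
\]
Since $\|z\|\geq c_R$, it follows that $\|S_n\|_\infty\geq c_R$.

Choose $j_0$ such that $\Gamma^{-j_0}$ contracts the maximum norm by a factor of at least 2. Choose $K>1$ such that $\Gamma$ expands it by at most $K$, and such that the $j$-th coefficient of $1/\Theta_\vartheta$ is at most $K^j$ in modulus. Let $m=\lfloor c\ln(1/x)\rfloor$, with $c$ so small that $K^m\leq x^{-1/8}$ and, by \eqref{Range}, $m\leq n/2$.

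The numbers $\|\Gamma^{-ij_0}S_n\|_\infty$, for $0\leq i\leq m/j_0$, decrease by at least half at each step and remain above $c_Rx^{1/8}$. Up to $O(n^Cx^{1/2})$, each is the modulus of one of the last $m+r$ coordinates of $z$. So at least $m/j_0$ of these coordinates are at mutual distances at least $c_Rx^{1/8}$. At these indices, $(A^T\Pi e)_t$ involves only the first $m+r$ coefficients of $v/\Theta_\vartheta$, whence
\[
y_t=\vartheta_p(\Pi z)_t+O(n^C\|v\|K^m)=\vartheta_p(\Pi z)_t+O(n^Cx^{3/8}).
\]
Since $|\vartheta_p|\geq n^{-C_0}$, the corresponding coordinates of $y$ are at mutual distances at least $x^{1/4}$. A cluster has diameter at most $2C_3nx<x^{1/4}$. Thus $M\geq m/j_0\geq c\ln(1/x)$. Together with \eqref{Count}, this proves \eqref{Goal} and the lemma.
\end{proof}

This completes the proof of Proposition \ref{PropSmooth}, and of Theorems \ref{ThmAll} and \ref{ThmUnif}.

\end{document}
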